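# Exact Minimax Rates for Quasi-Randomization Estimation from a Large Non-probability Sample and a Small Reference Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-randomization methods correct a non-probability sample of size $n_c$ by modeling its participation probabilities with the help of a reference sample of size $n_r$. Usually $n_r\ll n_c$, and the reference sample appears to limit how rich the model can be. We show that this limit belongs to weighting and not to the data. For arbitrary bounded outcomes and every entropy function $H$, the minimax error for the population mean, in the worst participation model with entropy at most $H$, is up to constants
$$n_r^{-1/2}+\int_0^{r}\min\Big\{1,\sqrt{H(\varepsilon)/n_c}\Big\}\,d\varepsilon,\qquad\text{where } n_rr^2\approx H(r).$$
The upper bound is design-based and allows any unknown overlap of the samples. Under a mild condition, the best weights computed without the outcomes have error of order $r$. In a logistic model, about $\max(\sqrt{n_c},\,n_c/n_r)$ covariates can be used at no cost in rate, which may be far more than the number of reference units.

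**Keywords:** Data combining, non-probability sample, reference sample, participation probabilities, metric entropy, minimax rate.

## 1. Introduction

Since the work of Deming and Stephan (1940) and Horvitz and Thompson (1952), a survey file has come with a column of weights. The weights are computed from the design and the covariates, and the same column serves every study variable. This practice was carried over to web panels and administrative files. Their participation probabilities are unknown, so they are estimated with the help of a probability ("reference") sample and then inverted.

Several such estimators are available. Chen, Li and Wu (2020) (CLW) and Wang, Valliant and Li (2021) maximize pseudo-likelihoods, while Savitsky et al. (2023) use the Implicit Logistic Regression (ILR) likelihood of the stacked samples. Beresovsky, Gershunskaya and Savitsky (2023), hereafter BGS, compare these methods and introduce the pseudo-ILR (PILR) criterion. With a fixed number of covariates, they obtain errors of order $\min(n_c,n_r)^{-1/2}$. For that setting, Beaumont et al. (2024) derive a best linear estimating function, and Morikawa and Kim (2026) obtain efficiency bounds when the overlap is observed.

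BGS give particular attention to a large non-probability sample paired with a small reference sample. They call for methods that can exploit detailed covariates, and they caution that detailed models, such as trees, leave few units in each cell. The difficulty is that ignorable participation becomes credible only with many covariates, whereas $n_r$ units cannot determine many more than $n_r$ parameters. We ask how complex the participation model can be when nothing but boundedness is assumed about the outcomes.

Our main result, Theorem 3.2, gives the minimax rate for every entropy function, with no logarithmic gap. The reference sample determines a radius $r$, the accuracy with which participation probabilities can be learned. The non-probability sample determines the cost of what remains unknown inside that radius. Weights computed without the outcomes cannot reduce this cost, and their rate is $r$. Theorem 4.1 shows that the same effects occur in a logistic model with categorical main effects.

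Earlier results on growing models concern a single sample size $n$. With an arbitrary outcome regression, Wang and Shah (2020) obtain the root-$n$ rate for logistic models with $o(\sqrt n/\log p)$ nonzero coefficients. Su et al. (2023) reach dimension $n^{2/3}$, up to logarithms, for well-conditioned sub-Gaussian covariates. Zeng et al. (2024) treat saturated models. Gu et al. (2026) study the mirror problem, in which the outcome regression is modeled and the other nuisance function is unrestricted. They show that the stochastic error of the model enters only through its square. When $n_c=n_r$, our integral is the counterpart of that square.

The idea closest to ours is the "universal adaptability" of Kim et al. (2022). They observe that a predictor whose residuals are nearly orthogonal to every candidate weight function transfers to a new population without a fitted propensity. Such predictors are called multiaccurate (Hébert-Johnson et al., 2018), and Hu, Peale and Reingold (2022) relate their sample complexity to metric entropy. To our knowledge, the optimal dependence on the two sample sizes has not been determined before.

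We build the predictor by defensive forecasting (Vovk, Takemura and Shafer, 2005; Gupta et al., 2022). We use the product inequality of Cesa-Bianchi, Mansour and Stoltz (2007) and chaining (Dudley, 1967; Cesa-Bianchi and Lugosi, 1999). The radius $r$ is that of Le Cam (1973) and Birgé (1983). Our lower bounds compare mixtures, as in Robins et al. (2009), and use parity functions familiar from random constraint satisfaction (Feige, 2002).

Section 2 sets up the problem and constructs the estimator. Section 3 gives the minimax rates and compares them with those of weighting. Section 4 treats the logistic model, and Section 5 concludes. The longer proofs are in the Appendices.

## 2. Estimation of the population mean

### 2.1 Setup and notation

The population $U=\{1,\dots,N\}$ has known size. Unit $i$ has fixed covariates $x_i$ in a set $\mathcal X$ and a fixed outcome $y_i\in[-1,1]$. The target is $\mu=N^{-1}\sum_Uy_i$.

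We observe $(x_i,y_i)$ on the non-probability sample $S_c$. We observe $x_i$ and the inclusion probability $\pi_{ri}$ on the reference sample $S_r$. The inclusion indicators are $I_{ci}$ and $I_{ri}$. The samples may overlap, and the records carry no identifiers.

Let $1\le n_r\le n_c\le N$ be nominal sample sizes, put $f_c=n_c/N$, and fix $\kappa\ge2$. We assume:

**A1:** The $I_{ci}$ are independent with $P\{I_{ci}=1\}=\pi_{ci}=\pi_c(x_i)$, where $\pi_c$ belongs to a known model $\mathcal P$.

**A2:** Each $\pi\in\mathcal P$ maps $\mathcal X$ into $(0,1]$, and its scaled weight $u_\pi=f_c/\pi$ takes values in $[1/\kappa,\kappa]$.

**A3:** $S_r$ is independent of $S_c$, and $\pi_{ri}\ge n_r/(\kappa N)$ for all $i$.

**A4:** Whenever $\max_i|a_i|\le1/\kappa$,
$$E\exp\Big\{\sum_Ua_i(I_{ri}-\pi_{ri})\Big\}\le\exp\Big\{\kappa\sum_U\pi_{ri}a_i^2\Big\}.$$

The bounds in A2 and A3 correspond to condition C2 of BGS. Poisson sampling satisfies A4, because $e^a-1-a\le a^2$ for $|a|\le1$. So does every negatively associated design, including stratified simple random sampling (Joag-Dev and Proschan, 1983). To see this, separate the positive and negative $a_i$ by the Cauchy–Schwarz inequality. Letting $a\to0$ in A4 gives
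$$\operatorname{Var}\Big(\sum_Ua_iI_{ri}\Big)\le2\kappa\sum_U\pi_{ri}a_i^2\quad\text{for all }a.\tag{1}$$

An *$\varepsilon$-net* is a subset of $\mathcal P$ that approximates every $\pi\in\mathcal P$ within $\varepsilon$ in the distance $\|u_\pi-u_{\pi'}\|_\infty$. Let $H:(0,1]\to[2,\infty]$ be nonincreasing. The model has *entropy at most $H$* if, for each $\varepsilon$ with $H(\varepsilon)<\infty$, it has an $\varepsilon$-net with at most $e^{H(\varepsilon)}$ elements. Define
$$r=\max\{\varepsilon\in\{1,\tfrac12,\tfrac14,\dots\}:n_r\varepsilon^2\le H(\varepsilon)\},$$
$$F(\varepsilon)=\min\Big\{1,\sqrt{H(\varepsilon)/n_c}\Big\},\qquad\mathcal E=\int_0^rF(\varepsilon)\,d\varepsilon .$$
Note that $r\ge n_r^{-1/2}/2$. Put $\varepsilon_j=2^{1-j}r$ for $j\ge1$. Since $F$ is nonincreasing,
$$\mathcal E\le\sum_{j\ge1}\varepsilon_jF(\varepsilon_j)\le2\mathcal E.\tag{2}$$
Positive constants $c$ and $C$ depend only on $\kappa$ unless stated otherwise.

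### 2.2 Preliminary estimation of participation probabilities

If $r<1$, let $\mathcal P_0$ be a $2r$-net with at most $e^{H(2r)}$ elements. If $r=1$, let it be any one element of $\mathcal P$. In both cases $\mathcal P_0$ is a $\kappa r$-net, and
$$\log|\mathcal P_0|\le4n_rr^2.\tag{3}$$
Let $\hat\pi$ maximize over $\mathcal P_0$ the PILR criterion
$$\ell(\pi)=\sum_{S_c}\log\frac{\pi(x_i)}{1+\pi(x_i)}-\sum_{S_r}\frac{\log\{1+\pi(x_i)\}}{\pi_{ri}} .$$
We do not need $\hat\pi$ to be consistent. When $r=1$, it does not depend on the data.

### 2.3 Sequential forecasting of the outcomes

Fix a linear order on $\mathcal X$, for example the lexicographic one. Let $\mathcal X_1$ be the set of covariate values that occur exactly once in $S_c$, and write $y_x$ for the outcome recorded at $x\in\mathcal X_1$.

Take a finite list of nonrandom *tests* $g:\mathcal X\to[-\frac14,\frac14]$, with masses $\alpha_g>0$ whose sum is at most one. Define recursively
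$$G(x)=\sum_g\alpha_g\,g(x)\prod_{z\in\mathcal X_1,\,z<x}\{1+g(z)e_z\},\qquad e_z=y_z-\varphi(z),$$
where the forecast $\varphi(x)$ is $1$ if $G(x)\ge0$ and $-1$ otherwise. Thus $\varphi(x)$ depends only on the records of $S_c$ whose covariates precede $x$.

**Theorem 2.1.** *For every sample and every test $g$,*
$$\sum_{\mathcal X_1}g(x)e_x\le\log(1/\alpha_g)+4\sum_{\mathcal X_1}g(x)^2.\tag{4}$$

*Proof.* Consider $\sum_g\alpha_g\prod_z\{1+g(z)e_z\}$ as the points of $\mathcal X_1$ are added in order. It starts at a value of at most one. Adding $x$ changes it by $\{y_x-\varphi(x)\}G(x)$, which is nonpositive because $|y_x|\le1$. Every summand is positive, so each is at most one. Take logarithms and use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, together with $|e_x|\le2$. ∎

We now choose the tests. Let $J$ be the first $j\ge1$ with $H(\varepsilon_j)\ge n_c$ or $\varepsilon_j\le n_c^{-1/2}$. For $1\le j<J$, write $H_j=H(\varepsilon_j)$ and let $\mathcal P_j$ be an $\varepsilon_j$-net with at most $e^{H_j}$ elements.

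- Level $0$ consists of $\lambda_0(u_\pi-u_{\pi'})$ for all ordered pairs $\pi,\pi'\in\mathcal P_0$, where $\lambda_0=\sqrt{n_r/n_c}/(4\kappa)$.
- Level $j$, for $1\le j<J$, consists of $\pm\lambda_j(u_\pi-u_{\pi'})$ for all $\pi\in\mathcal P_j$ and $\pi'\in\mathcal P_{j-1}$ with $\|u_\pi-u_{\pi'}\|_\infty\le2\kappa\varepsilon_j$. Here $\lambda_j=\sqrt{H_j/n_c}/(8\kappa\varepsilon_j)$.

All these tests are bounded by $\frac14$. Level $j$ receives total mass $2^{-j-1}$, divided equally among its tests.

### 2.4 The estimator

Let $\hat m(x)$ be the mean outcome of the records of $S_c$ with covariate value $x$. If there are none, let $\hat m(x)=\varphi(x)$. The estimator is
$$\hat\mu=\frac1N\sum_{S_r}\frac{\hat m(x_i)}{\pi_{ri}}+\frac1N\sum_{\mathcal X_1}\frac{1-\hat\pi(x)}{\hat\pi(x)}\,e_x.\tag{5}$$
The first term imputes the outcome in the reference sample. The second uses the cells seen once to correct for the cells never seen, in the manner of Good (1953). The next result shows that the correction would be exact on average if $\pi_c$ were known, whatever the cell sizes.

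**Theorem 2.2.** *Under A1 and A2, the variable*
$$D=\sum_U\{\hat m(x_i)-y_i\}+\sum_{\mathcal X_1}\frac{1-\pi_c(x)}{\pi_c(x)}\,e_x$$
*satisfies $ED=0$ and $ED^2\le16\kappa N^2/n_c$.*

*Proof.* Write $D=\sum_xD_x$, summing over the distinct covariate values in the population. Fix a cell $x$ with $M$ units, mean outcome $\bar y$ and participation probability $\pi$. Let $K\sim\text{Bin}(M,\pi)$ be its number of participants. Then
$$D_x=M\{\hat m(x)-\bar y\}+1\{K=1\}\frac{1-\pi}{\pi}\{y_x-\varphi(x)\}.$$

Condition on the earlier cells, which fixes $\varphi(x)$. Given $K=k\ge1$, the participants form a simple random sample of the cell. The conditional mean of $D_x$ is therefore
$$(1-\pi)^MM\{\varphi(x)-\bar y\}+M\pi(1-\pi)^{M-1}\frac{1-\pi}\pi\{\bar y-\varphi(x)\}=0.$$
So the $D_x$ are martingale differences.

For every $k\ge0$, we have $E[\{\hat m(x)-\bar y\}^2\mid K=k]\le4/(k+1)$. Also $E(K+1)^{-1}\le1/(M\pi)$ and $P\{K=1\}\le M\pi$. Hence $ED_x^2\le8M/\pi+8M/\pi$. Sum over the cells, using $\pi\ge f_c/\kappa$. ∎

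**Remark 1.** Estimator (5) does not use the values of $\pi_{ri}$ on $S_c$. It also does not decide whether two records with equal covariates belong to the same unit.

## 3. Theoretical properties

### 3.1 Error of the estimator

**Theorem 3.1.** *Assume A1–A4, and let $\mathcal P$ have entropy at most $H$. For every population, $\hat\mu-\mu=Z+B$, where*
$$Z=\frac1N\sum_U\Big(\frac{I_{ri}}{\pi_{ri}}-1\Big)\hat m(x_i),\qquad EZ^2\le\frac{2\kappa^2}{n_r},\qquad E|B|\le C\big(n_c^{-1/2}+\mathcal E\big).$$
*The inverse probability weighted estimator $\hat\mu_{IPW}=N^{-1}\sum_{S_c}y_i/\hat\pi(x_i)$ satisfies $E|\hat\mu_{IPW}-\mu|\le Cr$.*

The proof is in Appendix A.

**Remark 2.** Given $S_c$, the term $Z$ is the error of an ordinary Horvitz–Thompson estimator for a fixed variable bounded by one. Under simple random sampling of $n_r$ units, $EZ^2\le1/n_r$. If $n_c^{-1/2}+\mathcal E=o(n_r^{-1/2})$, then to first order $\hat\mu$ meets the worst-case guarantee that would hold had $y$ been measured in the reference survey.

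### 3.2 Minimax rates

Call $T$ a *weighting estimator* if $T=v_0+\sum_{S_c}v_iy_i$, where the coefficients may depend on everything observed except the outcomes. This class contains the Hájek estimators based on CLW, ILR and PILR. It also contains calibration, matching on covariates, and doubly robust estimators with a least squares outcome regression.

Take the Poisson reference design with $\pi_{ri}=n_r/N$. Define
$$R(\mathcal P)=\inf_T\ \sup\ E|T-\mu|,$$
where the supremum is over populations and over $\pi_c\in\mathcal P$. Let $R(H)$ be the supremum of $R(\mathcal P)$ over all covariate spaces and all models that satisfy A2 and have entropy at most $H$. Define $R_w(H)$ in the same way, with $T$ restricted to weighting estimators.

**Theorem 3.2.** *Let $1\le n_r\le n_c\le N/2$, and let $H:(0,1]\to[2,\infty]$ be any nonincreasing function.*

*(a) We have*
$$c\big(n_r^{-1/2}+\mathcal E\big)\le R(H)\le C\big(n_r^{-1/2}+\mathcal E\big).$$

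*(b) If $H(r)\ge3\log(64n_c)$, then $cr\le R_w(H)\le Cr$.*

*The lower bounds remain valid if the estimator is told which units belong to both samples.*

The upper bounds follow from Theorem 3.1. The lower bounds are proved in Appendix B.

### 3.3 Comparison with weighting

Theorem 3.2 says that PILR weights, fitted over a net, are rate-optimal among weights. Their rate $r$ does not improve as $n_c$ grows. In contrast, $\mathcal E\to0$ as $n_c\to\infty$ for every finite $H$, even with $n_r$ fixed. Table 1 evaluates both rates.

**Table 1.** Minimax rates, up to constants that may depend on $\gamma$. The last column assumes the condition in Theorem 3.2(b).

| $H(\varepsilon)$ | All estimators | Weighting estimators |
|---|---|---|
| constant $h\le n_c$ | $n_r^{-1/2}+h/\sqrt{n_c\max(n_r,h)}$ | $\min(1,\sqrt{h/n_r})$ |
| $2\varepsilon^{-\gamma}$, $\gamma<2$ | $n_r^{-1/2}$ | $n_r^{-1/(2+\gamma)}$ |
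| $2\varepsilon^{-2}$ | $n_r^{-1/2}+n_c^{-1/2}\log(en_c)$ | $n_r^{-1/4}$ |
| $2\varepsilon^{-\gamma}$, $\gamma>2$ | $n_r^{-1/2}+n_c^{-1/\gamma}$ | $n_r^{-1/(2+\gamma)}$ |

In particular, any model with polynomial entropy permits the rate $n_r^{-1/2}$ once $n_c$ is a large enough power of $n_r$.

**Remark 3.** Consider all trees with at most $L$ leaves whose splits are chosen from $d$ candidates. Counting shapes and discretizing leaf values gives $H(\varepsilon)\le CL\log(2d/\varepsilon)$. The rate is therefore $n_r^{-1/2}$ whenever $L\log(2d)\le n_c/n_r$. The tree need not be known, and most of its leaves may contain no reference unit.

**Remark 4.** Allowing $H=\infty$ covers approximately correct models. Enlarge $\mathcal P$ to include every function that satisfies A2 and lies within distance $\delta$ of it. The enlarged model has entropy at most $H(\varepsilon/2)$ for $\varepsilon\ge2\delta$, so its integral is at most $2\mathcal E+2\delta$. The case $H\equiv\infty$ gives $\mathcal E=1$, in agreement with the impossibility result of Robins and Ritov (1997).

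**Remark 5.** The obstacle in Theorem 3.2(b) is that the weights are chosen without the outcomes. Suppose $\tilde\pi\in\mathcal P$ is chosen to bring $N^{-1}\sum_{S_c}y_i/\tilde\pi(x_i)$ closest to $\hat\mu$, to within $n_c^{-1/2}$. Since $\pi_c$ is a candidate, the triangle inequality shows that this estimator also attains the rate in part (a).

## 4. The logistic participation model

Theorem 3.2 concerns the hardest model of a given entropy. We now show that logistic regression is almost as hard.

Let $\mathcal X\subset\mathbb R^p$ consist of vectors whose first coordinate is one. Let $\mathcal P_{\mathcal X}$ contain all $\pi$ with
$$\operatorname{logit}\pi(x)=\beta^Tx,\qquad\sup_{x\in\mathcal X}|\beta^Tx-\operatorname{logit}f_c|\le1.$$
Then A2 holds with $\kappa=3$. No sparsity or eigenvalue condition is imposed. Put
$$\rho_p=\frac p{\sqrt{n_c\max(n_r,p)}}.$$

**Theorem 4.1.** *Let $2\le p\le n_c$ and $1\le n_r\le n_c\le N/2$. For each $\eta>0$ there is $c_\eta>0$ such that the following hold.*

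*(a) For every $\mathcal X$, every population and every design satisfying A3–A4,*
$$E|\hat\mu-\mu|\le C\{n_r^{-1/2}+\rho_p\log(e+n_r/p)\}.$$

*(b) For some $\mathcal X$,*
$$R(\mathcal P_{\mathcal X})\ge c_\eta\big(n_r^{-1/2}+n_c^{-\eta}\rho_p\big).$$
*The factor $n_c^{-\eta}$ can be omitted if $p\ge n_rn_c^\eta$.*

*(c) For some $\mathcal X$, under the design of Section 3.2, every weighting estimator has worst-case error at least*
$$c_\eta\min\{1,\ p/(n_rn_c^\eta)\}.$$
*The same holds for every estimator that is a polynomial in the outcomes of degree at most $1+c_\eta pn_c^{-\eta}$, with coefficients depending arbitrarily on the other data.*

The proof is in Appendix C. The covariates used there encode a bounded number of categorical variables with many levels, and they enter only through main effects. The conditions of Su et al. (2023) exclude such covariates.

By part (a), the rate $n_r^{-1/2}$ is attained whenever
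$$p\le\max\{\sqrt{n_c}/\log(en_c),\ n_c/n_r\}.$$
By part (b), this range cannot be extended by any power of $n_c$ when $n_r$ grows like a power of $n_c$.

For example, let $n_c=n_r^3$ and $p=n_r^2$. Estimator (5) has error of order $n_r^{-1/2}$, as it would with a single covariate. No weighting estimator is even uniformly consistent.

## 5. Concluding remarks

We have determined how the two samples share the cost of an unknown participation mechanism. The reference sample is needed to estimate one total, and it can also narrow down the model. The remaining complexity is paid for by the non-probability sample, provided that its outcomes take part in the adjustment. This supports the suggestion of BGS that outcome variables be brought into the modeling.

The results have three limitations. First, estimator (5) sums over nets, so its running time is exponential in the entropy. It establishes what the data allow and is not a ready procedure. Theorem 4.1(c) suggests that fast methods may be unable to match it in the worst case, but we have not proved this. Second, for the logistic model with $p<n_rn_c^\eta$, our bounds agree only up to an arbitrarily small power of $n_c$. Third, A2 and A3 exclude populations in which some units have inclusion probabilities far below the average.

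## Appendix A: Proof of Theorem 3.1

Write $u_c$ and $\hat u$ for the scaled weights of $\pi_c$ and $\hat\pi$. For $0\le j<J$, let $\pi_j$ be an element of $\mathcal P_j$ nearest to $\pi_c$, and let $u_j$ be its scaled weight. Then
$$\|u_{j-1}-u_c\|_\infty\le\kappa\varepsilon_j\quad(1\le j\le J),\qquad\|u_j-u_{j-1}\|_\infty\le2\kappa\varepsilon_j\quad(1\le j<J).\tag{6}$$
We use twice the following consequence of Jensen's inequality. If $Ee^{V_k}\le1$ for $k=1,\dots,M$, then $E\max_kV_k\le\log M$.

**The preliminary estimator.** For $\pi\in\mathcal P$, put $\Delta_i=\log\{\pi(x_i)/\pi_{ci}\}$ and $d^2(\pi)=N^{-1}\sum_U\Delta_i^2$. By A2, $|\Delta_i|\le2\log\kappa\le\kappa$. Moreover, $|\Delta_i|$ and $|u_\pi(x_i)-u_c(x_i)|$ are within a factor $\kappa$ of each other.

We have $E\ell(\pi)=\sum_U\psi_i(\log\pi(x_i))$, where
$$\psi_i(s)=\pi_{ci}s-(1+\pi_{ci})\log(1+e^s).$$
Here $\psi_i'(\log\pi_{ci})=0$. On the range allowed by A2, $f_c/(4\kappa)\le-\psi_i''\le2\kappa f_c$. Therefore
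$$\frac{n_cd^2(\pi)}{8\kappa}\le E\ell(\pi_c)-E\ell(\pi)\le\kappa n_cd^2(\pi).\tag{7}$$

The centered version of $\ell(\pi)-\ell(\pi_c)$ has the form
$$\sum_Ua_i(I_{ci}-\pi_{ci})+\sum_Ub_i(I_{ri}-\pi_{ri}),\qquad|a_i|\le|\Delta_i|,\quad|b_i|\le\kappa f_c|\Delta_i|/\pi_{ri}.$$
Let $c_0=1/(32\kappa^5)$ and $t=c_0n_r/n_c$. Then $|ta_i|\le1$ and $|tb_i|\le1/\kappa$, and
$$t^2\sum_U\pi_{ci}a_i^2\le c_0^2\kappa n_rd^2(\pi),\qquad t^2\sum_U\pi_{ri}b_i^2\le c_0^2\kappa^3n_rd^2(\pi).$$
By A1, A3, A4 and (7),
$$\log Ee^{t\{\ell(\pi)-\ell(\pi_c)\}}\le\Big(-\frac{c_0}{8\kappa}+2c_0^2\kappa^4\Big)n_rd^2(\pi)=-\frac{c_0}{16\kappa}n_rd^2(\pi).$$
Apply the maximal inequality over $\mathcal P_0$, and use $\ell(\hat\pi)\ge\ell(\pi_0)$ and (7). This gives
$$\frac{c_0n_r}{16\kappa}Ed^2(\hat\pi)\le\log|\mathcal P_0|+c_0\kappa n_rd^2(\pi_0).$$
By (3) and (6), $Ed^2(\hat\pi)\le Cr^2$.

For $\pi\in\mathcal P_0$, let $z_i=\{u_\pi(x_i)-u_0(x_i)\}^2/\kappa^2$, which lies in $[0,1]$. Since $e^z-1\le2z$ on this interval, $E\exp\{\sum_U(I_{ci}-2\pi_{ci})z_i\}\le1$. The maximal inequality now yields
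$$E\sum_{S_c}(\hat u-u_0)^2(x_i)\le\kappa^2\log|\mathcal P_0|+2\kappa f_c\,E\sum_U(\hat u-u_0)^2(x_i)\le Cn_cr^2.\tag{8}$$

**The weighted estimator.** We have $E|S_c|\le\kappa n_c$. By (6), (8) and the Cauchy–Schwarz inequality, $n_c^{-1}E\sum_{S_c}|\hat u-u_c|(x_i)\le Cr$. The estimator that uses the true $\pi_c$ is unbiased with variance at most $\kappa/n_c$. Hence $E|\hat\mu_{IPW}-\mu|\le Cr$.

**Estimator (5).** For a function $h$, write $\langle h\rangle=n_c^{-1}\sum_{\mathcal X_1}h(x)e_x$. Then
$$\hat\mu-\mu=Z+D/N+\langle\hat u-u_c\rangle.$$
The function $\hat m$ depends only on $S_c$ and is bounded by one. So (1) and A3 give $EZ^2\le2\kappa^2/n_r$. Theorem 2.2 gives $E|D|/N\le4\sqrt{\kappa/n_c}$. For the last term, write
$$\hat u-u_c=(\hat u-u_0)-\sum_{1\le j<J}(u_j-u_{j-1})-(u_c-u_{J-1}).$$

Inequality (4) holds for all tests at once, so it applies to the random tests $\pm\lambda_0(\hat u-u_0)$. At level $0$, $\log(1/\alpha_g)\le8n_rr^2+1$. With (8), we obtain
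$$E|\langle\hat u-u_0\rangle|\le\frac{8n_rr^2+1}{\lambda_0n_c}+C\lambda_0r^2\le C\Big(r^2\sqrt{n_r/n_c}+n_c^{-1/2}\Big).$$
Since $n_rr^2\le\min\{H(r),n_c\}$, we have $r^2\sqrt{n_r/n_c}\le\varepsilon_1F(\varepsilon_1)$.

For $1\le j<J$, (6) shows that $\pm\lambda_j(u_j-u_{j-1})$ are tests of level $j$. They satisfy $g^2\le H_j/(16n_c)$ and $\log(1/\alpha_g)\le2H_j+j+2$. By (4),
$$E|\langle u_j-u_{j-1}\rangle|\le\frac{2H_j+j+2+\kappa H_j/4}{\lambda_jn_c}\le C\varepsilon_j\{F(\varepsilon_j)+(j+2)n_c^{-1/2}\}.$$

Finally, (6) gives $E|\langle u_c-u_{J-1}\rangle|\le2\kappa^2\varepsilon_J$. The definition of $J$ gives $\varepsilon_J\le\varepsilon_JF(\varepsilon_J)+n_c^{-1/2}$. Add these bounds and use (2). ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Reduction to random populations

Let $Q$ be a distribution on a finite set $\mathcal X$, and let $w:\mathcal X\to[\frac12,2]$ satisfy $\int w\,dQ=1$. Draw the $x_i$ independently from $\{f_c+(1-f_c)w\}Q$. Draw the $y_i$ independently with conditional mean $m(x_i)$, and set
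$$\pi_c=\frac{f_c}{f_c+(1-f_c)w}.\tag{9}$$
Then $u_c=f_c+(1-f_c)w$ satisfies A2.

Each unit participates with probability $f_c$. The covariates have law $Q$ among participants and law $wQ$ among nonparticipants. The law of the indicators does not depend on $(w,m)$, and we reveal all of them, including the overlap.

Given the indicators, the data consist of two independent samples. The first has $n'=|S_c|$ pairs $(x,y)$ with $x\sim Q$. The second has $n''=|S_r\setminus S_c|$ covariates from $wQ$. By Markov's inequality, the event
$$\Omega=\{n'\le4n_c,\ n''\le4n_r\}$$
has probability at least $\frac12$. In all our constructions $\int m\,dQ=0$, so
$$\mu^*:=E(\mu\mid w,m)=(1-f_c)\int mw\,dQ.$$

*It is enough to bound the Bayes risk for $\mu^*$.* Suppose this risk is at least $\Delta$ for some class of estimators. Since $E|\mu-\mu^*|\le N^{-1/2}$, the minimax risk for $\mu$ over that class is at least $\Delta-N^{-1/2}$.

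The minimax risk is also at least $N^{-1/2}/5$. To see this, take the $y_i$ to be independent random signs. The unobserved sum $V=\sum_U(1-I_{ci})y_i$ is symmetric given the data, so every estimator has risk at least $E|V|/N$. By Hölder's inequality,
$$E|V|\ge\frac{(EV^2)^{3/2}}{(EV^4)^{1/2}}\ge\frac{(N/2)^{3/2}}{(3N^2)^{1/2}}\ge\frac{\sqrt N}5.$$
The larger of the two lower bounds is at least $\Delta/6$.

We also use the standard two-hypothesis bound (Tsybakov, 2009, Chapter 2). If the data have laws $P_0$ and $P_1$ under targets that differ by $\Delta$, the two absolute-error risks sum to at least
$$\Delta\{1-\mathrm{TV}(P_0,P_1)\}\ge\frac{\Delta}{2\{1+\chi^2(P_1,P_0)\}}.\tag{10}$$
We apply it conditionally on the revealed information.

### B.2 The term $n_r^{-1/2}$

Let $Q$ be uniform on $\{-1,1\}$, let $y=x$, and let $w=1\pm tx$ with $t=1/(2\sqrt{n_r})$. The model has two elements, so its entropy is at most $H$. The targets are $\pm(1-f_c)t$. On $\Omega$,
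$$1+\chi^2=\Big(1+\frac{4t^2}{1-t^2}\Big)^{n''}\le e^{16/3}.$$
By (10), the risk is at least $cn_r^{-1/2}$. Since $R(H)$ is a supremum over models, it remains to find a model with risk at least $c\,\mathcal E$.

### B.3 The term $\mathcal E$

We may replace $H$ by $\min(H,64n_c)$. This changes neither $r$, nor $\mathcal E$, nor the condition in part (b).

**Choice of scales.** Put $t_1=r$, and write $h_l=H(t_l)$. If $h_l<n_c$, let $t_{l+1}$ be the largest $\varepsilon_j<t_l$ with $H(\varepsilon_j)\ge2h_l$. Stop if $h_l\ge n_c$ or if there is no such $\varepsilon_j$. This gives finitely many scales $t_1,\dots,t_L$ with
$$h_{l+1}\ge2h_l,\qquad h_l\ge2^l,\qquad n_rt_l^2\le h_l.$$
Put $t_{L+1}=0$. For $t_{l+1}<\varepsilon_j\le t_l$, we have $F(\varepsilon_j)\le\sqrt2F(t_l)$. So (2) gives
$$\mathcal E\le2\sqrt2\sum_lt_lF(t_l).\tag{11}$$
Set $a_l=F(t_l)/6$ and $b_l=t_l/6$. The geometric growth of $h_l$ and decay of $t_l$ give $\sum_la_l\le1$ and $\sum_lb_l\le\frac13$.

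**The model.** Let $M_l=2^{d_l}$ be the largest power of two not exceeding $e^{h_l/2}$. Then $M_l\ge2$ and $M_l-1\ge e^{h_l/2}/4$. Let $Q$ be uniform on $\mathcal X=\prod_l\{0,1\}^{d_l}$.

For a nonzero $s_l\in\{0,1\}^{d_l}$, define $\chi_{l,s_l}(x)=(-1)^{s_l\cdot x^{(l)}}$, where $x^{(l)}$ is the $l$th block of $x$. These functions are orthonormal under $Q$ and have mean zero. Put $\chi_{l,0}=0$. The model consists of the probabilities (9) with
$$w_s=1+\sum_lb_l\chi_{l,s_l}.$$

To check its entropy at $\varepsilon$, set $s_l=0$ for all $l$ with $t_l<\varepsilon$. This changes $w_s$, and hence the scaled weight, by at most $\varepsilon/3$. The number of functions that remain is at most
$$\exp\Big(\sum_{l:\,t_l\ge\varepsilon}h_l/2\Big)\le e^{H(\varepsilon)}.$$

**The hypotheses.** Under $P_0$, $w=1$ and the outcomes are independent random signs, so $\mu^*=0$. Under $P_1$, the $s_l$ are independent and uniform on the nonzero vectors. We then take $w=w_s$ and $y\in\{-1,1\}$ with mean $m=\sum_la_l\chi_{l,s_l}$. By (11),
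$$\mu^*=(1-f_c)\sum_la_lb_l\ge c\,\mathcal E.$$

Let $s'$ be an independent copy of $s$, and put $\xi_l=1\{s_l=s_l'\}$. On $\Omega$ we have $n'a_l^2+n''b_l^2\le h_l/4$. By orthonormality,
$$\begin{aligned}1+\chi^2(P_1,P_0)&=E\Big[\Big(1+\sum_la_l^2\xi_l\Big)^{n'}\Big(1+\sum_lb_l^2\xi_l\Big)^{n''}\Big]\\&\le\prod_l\Big(1+\frac{e^{h_l/4}}{M_l-1}\Big)\le\prod_{l\ge1}\big(1+4e^{-2^l/4}\big).\end{aligned}$$
The last product is a finite absolute constant. Now (10) completes the proof of part (a).

### B.4 Weighting estimators

Use only the first block of the model above, and drop the index $l$. Thus $h=H(r)$, $b=r/6$ and $w=1+b\chi_s$, with $s$ uniform on the $M-1$ nonzero vectors. Let
$$y_i=\{\tau\chi_s(x_i)+\zeta_i\}/2,$$
where $\tau$ and the $\zeta_i$ are independent random signs. Then $\mu^*=\tau(1-f_c)b/2$.

Let $\mathcal G$ consist of the indicators and all observed covariates, so that the coefficients of $T$ are functions of $\mathcal G$. Let $\Pi$ be the posterior law of $s$ given $\mathcal G$. It depends only on the covariates in $S_r\setminus S_c$. Put
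$$k(x)=\sum_s\Pi(s)\chi_s(x),\qquad\|k\|^2=\sum_{S_c}k(x_i)^2,\qquad\|v\|^2=\sum_{S_c}v_i^2.$$

There are two lower bounds on the conditional risk. First,
$$E(|T-\mu^*|\mid\mathcal G)\ge|E\{\tau(T-\mu^*)\mid\mathcal G\}|\ge\tfrac12\big(b/2-\|v\|\,\|k\|\big).$$
Second, by the symmetry of the $\zeta_i$ and the fourth moment inequality used in B.1,
$$E(|T-\mu^*|\mid\mathcal G)\ge\tfrac12E\Big(\Big|\sum_{S_c}v_i\zeta_i\Big|\ \Big|\ \mathcal G\Big)\ge\|v\|/4.$$
If $\|k\|\le1$, the larger of these bounds is at least $b/12$.

It remains to show that $\|k\|\le1$ with probability bounded away from zero. Condition on indicators in $\Omega$. The participants' covariates are uniform and independent of $\Pi$, so
$$E(\|k\|^2\mid\Pi)=n'\sum_s\Pi(s)^2.$$
Let $L_s$ be the likelihood ratio of the $n''$ reference covariates with respect to $Q$. Then $\Pi(s)=L_s/\sum_{s'}L_{s'}$, and the marginal likelihood ratio is $\sum_sL_s/(M-1)$. Hence
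$$E\Big\{\sum_s\Pi(s)^2\Big\}^{1/2}=\frac{E_Q(\sum_sL_s^2)^{1/2}}{M-1}\le\Big\{\frac{(1+b^2)^{n''}}{M-1}\Big\}^{1/2}.$$
Since $n''b^2\le h/9$ and $h\ge3\log(64n_c)$,
$$E\|k\|\le\big(16n_ce^{h/9-h/2}\big)^{1/2}\le\tfrac12.$$
By Markov's inequality, $\|k\|\le1$ with conditional probability at least $\frac12$. The Bayes risk is therefore at least $b/48$, which proves part (b). ∎

## Appendix C: Proof of Theorem 4.1

**Part (a).** Put $\psi(x)=\beta^Tx-\operatorname{logit}f_c$, so that $u_\pi=f_c+(1-f_c)e^{-\psi}$. The admissible functions $\psi$ form the unit ball of a normed space of dimension at most $p$. The map $\psi\mapsto u_\pi$ is Lipschitz with constant $e$. The volume bound for covering numbers then allows $H(\varepsilon)=p\log(7/\varepsilon)$, and so
$$\mathcal E\le Cr\sqrt{p\log(7/r)/n_c}.$$
If $p\ge n_r$, then $r=1$. Otherwise $\frac12\sqrt{p/n_r}\le r\le\sqrt{p\log(7/r)/n_r}$. In both cases $\mathcal E\le C\rho_p\log(e+n_r/p)$, and Theorem 3.1 applies.

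**Construction for parts (b) and (c).** The model in B.2 is logistic with an intercept and one covariate, so it gives the lower bound $cn_r^{-1/2}$. Let $k=\max(2,\lceil2/\eta\rceil)$. If $p<k+2$, that bound already implies (b) and (c).

Otherwise let $q=\lfloor(p-2)/k\rfloor$, so that $q\ge p/(3k)$. Set
$$\theta=\tfrac18(40n_c)^{-2/k},\qquad\delta=\min\Big\{1,\frac{\theta q}{4n_r}\Big\},\qquad b=\frac1{2k}.$$
Then $\theta\ge n_c^{-\eta}/320$, and
$$\delta\ge c_\eta\min\{1,p/(n_rn_c^\eta)\}.\tag{12}$$

The covariate space consists of one inactive point and the active points
$$x=((l_1,\sigma_1),\dots,(l_k,\sigma_k)),\qquad l_j\in\{1,\dots,q\},\quad\sigma_j=\pm1.$$
Embed it in $\mathbb R^p$ using an intercept, the indicator of being active, and the $kq$ coordinates $\sigma_j1\{l_j=l\}$, padded with zeros. Let $Q$ spread mass $\delta$ uniformly over the active points and put the rest on the inactive point.

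Draw independent random signs $\tau$ and $s_{jl}$, and put $z_j(x)=\sigma_js_{jl_j}$. At the inactive point, let $w=1$ and $y=0$. At an active point, let $y\in\{-1,1\}$ and
$$w=\prod_{j=1}^k(1+bz_j),\qquad m=\tau a\prod_{j=1}^kz_j,$$
where $a\in(0,1]$ is chosen below. Then $\int w\,dQ=1$ and $\frac12\le w\le2$. At active points,
$$\log w=\frac k2\log(1-b^2)+\operatorname{artanh}(b)\sum_jz_j.$$
Thus $\log w$ is linear in the embedded covariates. Since $\operatorname{logit}\pi_c=\operatorname{logit}f_c-\log w$, the probability (9) belongs to $\mathcal P_{\mathcal X}$. The target is
$$\mu^*=\tau(1-f_c)\,\delta ab^k.$$

Let $T_j$ be the set of levels $l_j$ that occur in $S_r\setminus S_c$. Reveal the indicators, which participants are active, the covariates in $S_r\setminus S_c$, and the signs $s_{jl}$ with $l\in T_j$. The likelihood of the reference covariates involves only these signs. So $\tau$ and the remaining signs are still independent and uniform.

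A unit is active with probability $\delta$ under both $Q$ and $wQ$. By Markov's inequality, with probability at least $\frac12$ the number $n_a$ of active participants is at most $4\delta n_c$, and $|T_j|\le4\delta n_r\le\theta q$ for all $j$. We work on this event.

**Part (b).** Take $a^2=\min\{1,q/(400\delta n_c)\}$, so that $A:=n_aa^2\le q/100$. For either value of $\tau$, compare the law of the active participants' data with the law in which their outcomes are independent random signs.

Let $s'$ be a conditionally independent copy of $s$, and put $R_j=q^{-1}\sum_ls_{jl}s'_{jl}$. The inequality of arithmetic and geometric means, followed by convexity, gives
$$1+\chi^2=E\Big(1+a^2\prod_jR_j\Big)^{n_a}\le\max_jE\exp(A|R_j|^k).$$
Here $R_j=|T_j|/q+Y_j$, where $qY_j$ is a sum of at most $q$ independent random signs. Considering the cases $|Y_j|\le\theta$ and $|Y_j|>\theta$, and using $|R_j|\le1$, we find
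$$|R_j|^k\le(2\theta)^k+4Y_j^2.$$
Now $(2\theta)^k\le1/n_c\le1/q$. The sub-Gaussian bound for $Y_j$ gives $E\exp(4AY_j^2)\le(1-8A/q)^{-1/2}$. Hence
$$1+\chi^2\le e^{0.01}(0.92)^{-1/2}<1.06.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the laws under $\tau=1$ and $\tau=-1$ are within total variation $\frac14$ of each other.

By (10) and B.1, the risk is at least
$$c_\eta\,\delta a\ge c_\eta'\min\{\delta,\sqrt{\delta p/n_c}\}.$$
By (12) and $\max(n_r,p)\le n_c$, this is at least a constant multiple of $n_c^{-\eta}\rho_p$. If $p\ge n_rn_c^\eta$, then $\delta$ is bounded below, and we obtain a constant multiple of $\sqrt{p/n_c}=\rho_p$. Choosing between this space and that of B.2 proves part (b).

**Part (c).** Take $a=1$, so that $y_i=\tau\prod_jz_j(x_i)$ for active units. Let the estimator have degree at most $1+\theta q$. Since $y_i^2=1$ for active units and $y_i=0$ otherwise, we may write it as a multilinear polynomial in the outcomes of the active participants.

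Call a nonempty set of $d$ active participants *closed* if, for each $j$, every level outside $T_j$ occurs an even number of times among their values of $l_j$. If a set is not closed, the product of its outcomes contains some unrevealed sign to an odd power. That product then has mean zero given $\tau$, the revealed information and all observed covariates.

Fix a set of size $d\le1+\theta q$ and an index $j$, and expose the $d$ levels one at a time. Each lies in $T_j$ or repeats an earlier level with conditional probability at most $\theta+(d-1)/q\le2\theta$. In a closed set, this must happen at least $d/2$ times. That event has probability at most $2^d(2\theta)^{d/2}=(8\theta)^{d/2}$.

The $k$ factors are independent. So the probability that some set of size at most $1+\theta q$ is closed is at most
$$\sum_{d\ge1}\{n_a(8\theta)^{k/2}\}^d\le\sum_{d\ge1}10^{-d}=\tfrac19.$$
When no such set is closed, the conditional mean of the estimator equals its constant coefficient for both values of $\tau$. The two targets are $\pm(1-f_c)\delta b^k$. By Jensen's inequality, the conditional risk averaged over $\tau$ is at least $(1-f_c)\delta b^k$. Together with (12), B.1 and $\theta q\ge c_\eta pn_c^{-\eta}$, this proves part (c). ∎
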